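# Beyond smoothing: the minimax rate in spectral norm for the Dynamic Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the current probability matrix of a Dynamic Stochastic Block Model (DSBM) can be estimated in spectral norm, the loss behind the classical guarantees for Spectral Clustering (SC). Suppose that expected degrees are of order $d$ and that a fraction $\varepsilon$ of the nodes may switch community at each step. Keriven and Vaiter obtained a squared error $d\min(1,\sqrt{d\varepsilon})$ under a logarithmic sparsity condition. We prove that, for $K$ balanced communities, the minimax squared error is, up to constants,
$$\min\big(d^2,\ d\varepsilon\,\Lambda\min(K,\Lambda)\big),\qquad \Lambda=\log\big(e+\min(1,d)/\varepsilon\big).$$
No sparsity condition or eigengap is needed, and $K$ may be proportional to the number of nodes. The rate is attained in polynomial time when $K\le\Lambda$. We also show that linear smoothing cannot beat the earlier rate, and we extend our upper bounds to the normalized Laplacian.

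## 1 Introduction

When a network evolves slowly, its old snapshots carry information about its present state. The DSBM [18, 16] is a standard model of this situation: each snapshot follows a Stochastic Block Model, and a few nodes switch community between snapshots. The usual way to exploit the past is to average the recent adjacency matrices and run SC on the result. Such an average gives every node the same memory, although most nodes have been in place much longer than the few that have just moved. In this paper we determine how much is lost in this way.

**Guarantees in the dynamic case.** Lei and Rinaldo [11] reduce the analysis of SC to the estimation of the probability matrix in spectral norm. From one snapshot with $n$ nodes and degrees of order $d\gtrsim\log n$, they obtain a squared error of order $d$. Pensky and Zhang [16] gain a factor $\min(1,\sqrt{d\varepsilon})$ by smoothing in time. Keriven and Vaiter [6] refine this factor and weaken the sparsity condition, which lets them reach bounded degrees when $\varepsilon\lesssim1/\log^2n$. To our knowledge their bound is still the best one for this problem, and no lower bound was available.

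Later works treat other models, again by aggregating over a window. Lin and Lei [14] handle heterophilic communities, Wang, Xu and Yu [17] autoregressive multilayer networks, and Lee, Li and Rothman [10] nonparametric models. Minimax results are known in Frobenius norm, both for static models [5, 8] and for the error summed over all times in the DSBM [15]. These do not determine the error at the present time, where the most recent changes matter most.

**Contributions.** We improve the main theorem of [6] as follows.

- We find the minimax rate for balanced communities, with matching logarithmic factors, at every sparsity and smoothness and for all $2\le K\le n/2$. The factor $\min(1,\sqrt{d\varepsilon})$ becomes $\varepsilon\Lambda\min(K,\Lambda)$.
- Our main upper bound is free of $K$ and does not need balance. It only requires that no community has grown by more than a constant factor. Its estimator is not computationally efficient.
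- A second estimator attains the minimax rate in polynomial time when $K\le\Lambda$ or $K$ is bounded.
- We show that both departures from [6] are needed. The earlier rate cannot be improved by linear smoothing, nor by any method if community sizes are unrestricted.

**Outline.** Section 2 defines the model and Section 3 recalls the link with SC. Sections 4 and 5 state the results for the probability matrix and the normalized Laplacian. The main proofs are in Section 6 and the auxiliary ones in the Appendix.

## 2 Framework and notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $V$ is $\Pi_V$. For $H\subset[n]$, $\mathbb R^H$ is the space of vectors supported on $H$. The symbol $\operatorname{avg}$ denotes an arithmetic mean, and $\lesssim$ an inequality up to a constant.

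**Dynamic SBM.** We use the deterministic DSBM of [6]. Fix $n\ge2$, $\alpha\in(0,1]$ and $s\in[n]$. A parameter $\theta$ consists of a symmetric matrix $B\in[0,\alpha]^{K\times K}$ and labelings $z_1,\dots,z_t:[n]\to[K]$, where consecutive labelings differ on at most $s$ nodes. Let $\Theta_k\in\{0,1\}^{n\times K}$ be the membership matrix of $z_k$, and let $P_k=\Theta_kB\Theta_k^\top$. We observe symmetric matrices $A_1,\dots,A_t$ with zero diagonal, whose entries $(A_k)_{ij}\sim\mathrm{Ber}((P_k)_{ij})$ are independent over $k$ and $i<j$. Set
$$d=n\alpha,\qquad \varepsilon=\frac sn,\qquad N=\frac{\min(1,d)}{\varepsilon},\qquad \Lambda=\log(e+N),$$
and note that $d\varepsilon=\alpha s$. We consider two classes of parameters.

- The *balanced* class $\mathcal B_{K,\kappa}$ has $K$ communities whose sizes always lie in $[n/(\kappa K),\kappa n/K]$.
- The *bounded growth* class $\mathcal G_q$, for an integer $q\ge1$, allows any number of communities. The size of each one at time $t$ is at most $q$ times its size at any earlier time.

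Clearly $\mathcal B_{K,\kappa}\subset\mathcal G_{\lceil\kappa^2\rceil}$.

**Goal and error measure.** We estimate $P_t$ under the loss $\|\hat P-P_t\|^2$. Estimators may depend on $\alpha$, $s$ and the class.

## 3 From spectral norm estimation to Spectral Clustering

Suppose that $\theta\in\mathcal B_{K,\kappa}$ and that $B/\alpha$ has smallest eigenvalue $\gamma>0$. By [11] (see [6, Lemma 1]), SC applied to a symmetric matrix $\hat P$, with a constant-factor approximation of $k$-means, misclassifies a fraction at most
$$C_\kappa\frac{K^2}{\gamma^2d^2}\|\hat P-P_t\|^2 \tag{1}$$
of the nodes. Each upper bound below therefore gives a clustering guarantee. Our optimality claims concern the spectral norm only.

Let $\bar d\le d$ bound the row sums of all the $P_k$; this is $\alpha_n\bar n_{\max}$ in [6]. The table compares the available rates in terms of
$$\rho=\min(1,\sqrt{d\varepsilon}),\qquad \bar\rho=\min(1,\sqrt{\bar d\varepsilon}),\qquad \rho^*=\min\big(d,\ \varepsilon\Lambda\min(K,\Lambda)\big).$$

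| | Squared error | Sparsity condition | Matching lower bound |
|---|---|---|---|
| [11] | $d$ | $d\gtrsim\log n$ | |
| [16] | $d\rho$ | $d\gtrsim\log n$ | |
| [6] | $d\bar\rho$ | $d/\bar\rho\gtrsim\log n$ | |
| This paper (balanced) | $d\rho^*$ | none | yes |

## 4 Spectral estimation of the probability matrix

### 4.1 Linear smoothing

A linear smoother is an estimator $\sum_k\beta_kA_{t-k}$ with deterministic weights $\beta_k\ge0$ that sum to one. Theorem 1 of [6] concerns uniform or exponential weights of length about $1/\bar\rho$. It states that, if $t$ is large enough and $d/\bar\rho\gtrsim\log n$, then with probability at least $1-n^{-\nu}$,
$$\Big\|\sum_k\beta_kA_{t-k}-P_t\Big\|\le C_\nu\sqrt{d\bar\rho}. \tag{2}$$
The following proposition, proved in Appendix A.4, identifies two obstacles to improving (2).

**Proposition 1.** *Let $n\ge96$ and $\varepsilon\le d$. There is a universal $c>0$ such that $\sup_\theta\mathbb E\|\hat P-P_t\|^2\ge c\,d\rho$ in each of the following cases.*

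1. *$\hat P$ is a linear smoother, and $\theta$ ranges over $\mathcal B_{K,4}$ with $2\le K\le n/2$.*
2. *$\hat P$ is any estimator, and $\theta$ ranges over the parameters with $K=3$, with no restriction on community sizes.*

### 4.2 The minimax rate

Once these two obstacles are removed, the rate changes. This is our main result.

**Theorem 1.** *Let $n\ge96$, $2\le K\le n/2$ and $\kappa\ge4$. For all $\alpha\in(0,1]$, $s\in[n]$ and $t\ge1/\varepsilon$,*
$$c\,d\rho^*\ \le\ \inf_{\hat P}\ \sup_{\theta\in\mathcal B_{K,\kappa}}\mathbb E\|\hat P-P_t\|^2\ \le\ C_\kappa\,d\rho^*,$$
*where $c>0$ is universal and $C_\kappa$ depends only on $\kappa$.*

The upper bound comes from the next two theorems. Both estimators are symmetric with entries in $[0,1]$.

**Theorem 2 (Any number of communities).** *For all $\nu>0$, $q\ge1$ and $t\ge1$, there is an estimator such that, for every $\theta\in\mathcal G_q$, with probability at least $1-n^{-\nu}$,*
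$$\|\hat P-P_t\|\le C_\nu\,q\sqrt{d\Big(\varepsilon\Lambda^2+\frac1t\Big)}.$$

**Theorem 3 (Few communities).** *For all $\nu>0$ and $t\ge1/\varepsilon$, there is an estimator computable in time $e^{O(K)}n^{O(1)}$ such that, for every $\theta\in\mathcal B_{K,\kappa}$, with probability at least $1-n^{-\nu}$,*
$$\|\hat P-P_t\|\le C_{\nu,\kappa}\sqrt{d\varepsilon K(K+\Lambda)}.$$

Here singular value decompositions and linear programs count as polynomial-time operations. Since $\Lambda\le\log(e+n)$, the running time is polynomial when $K\le\Lambda$.

Let us compare with (2). That bound is informative only if it beats the zero estimator, that is, if $d\bar\rho\le\bar d^2$. In that case $\bar\rho\ge\varepsilon N^{1/3}$: this is clear if $\bar\rho=1$, and otherwise follows by substituting $\bar d=\bar\rho^2/\varepsilon$. Hence
$$\rho^*/\bar\rho\le\Lambda^2N^{-1/3},$$
and the gain is polynomial in $N$. Here are two examples with $\bar d\asymp d$.

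- In the sparse regime of [6], where $d\asymp1$ and $\varepsilon\asymp1/\log^2n$, the error drops from $1/\sqrt{\log n}$ to at most $\log\log n/\log n$. For fixed $K$ and $\gamma$, (1) gives consistent clustering at bounded degree as soon as $\varepsilon\to0$.
- For dense graphs with a bounded number of switches per step, (2) gives the static rate $\sqrt n$. The minimax error is $\sqrt{\log n}$ for bounded $K$, and $\log n$ for $K\ge\log n$.

**Remark 1.** One factor $\Lambda$ is the cost of locating the nodes that have moved. It is analogous to the $\varepsilon\log(1/\varepsilon)$ filtering error of a slow Markov chain [7]. The factor $\min(K,\Lambda)$ counts time scales. There are about $\Lambda$ dyadic scales, and $K$ communities can hide a barely detectable change in about $K$ of them.

**Remark 2 (Markov DSBM).** Suppose instead that labels start i.i.d. uniform, and that at each step each node independently moves to a uniformly chosen other community with probability $\varepsilon\ge(\log n)/n$. Assume $n/K\ge C_\nu\log n$. Both estimators read at most the last $n+1$ snapshots. By Chernoff's inequality, with probability at least $1-n^{-\nu}$ these snapshots have $O(\varepsilon n)$ switches per step and are balanced with $\kappa=2$. Conditioning on the labels shows that Theorems 2 and 3 remain valid, with $q=4$.

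## 5 Spectral estimation of the normalized Laplacian

Let $L(P)=D^{-1/2}PD^{-1/2}$, where $D$ is the diagonal matrix of the row sums $d_i$ of $P$.

**Proposition 2.** *Assume that the row sums of $P_t$ are at least $d_{\min}>0$. For a symmetric $\hat P$, let $\hat D$ be diagonal with entries $\hat d_i=\max(d_{\min},\sum_j\hat P_{ij})$, and let $\hat L=\hat D^{-1/2}\hat P\hat D^{-1/2}$. Then*
$$\|\hat L-L(P_t)\|\le\Big(1+\sqrt{d/d_{\min}}\Big)\frac{\|\hat P-P_t\|}{d_{\min}}.$$

*Proof.* We use the same decomposition as [6]. With $E=\hat P-P_t$ and $Q=(\hat D^{-1/2}-D^{-1/2})P_t$,
$$\hat L-L(P_t)=\hat D^{-1/2}E\hat D^{-1/2}+Q\hat D^{-1/2}+D^{-1/2}Q^\top .$$
Row $i$ of $P_t$ has norm at most $\sqrt{\alpha d_i}$, so row $i$ of $Q$ has norm at most $\sqrt\alpha\,|\hat d_i-d_i|/(2d_{\min})$. Since $\sum_i(\hat d_i-d_i)^2\le n\|E\|^2$, we get $\|Q\|\le\sqrt d\,\|E\|/(2d_{\min})$, and the claim follows. ∎

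In the setting of Theorem 1 with $d_{\min}\asymp d$, the Laplacian is thus estimated at rate $\sqrt{\rho^*/d}$, compared with $\sqrt{\rho/d}$ in [6].

## 6 Proofs

### 6.1 Preliminaries

**From now on, time subscripts are lags.** Thus $A_k,P_k,\Theta_k,z_k$ refer to time $t-k$, and the target is $P_0$. In the upper bounds, constants may depend on $\nu$. "With high probability" (w.h.p.) means with probability at least $1-n^{-\nu'}$, where $\nu'$ is large enough for a union bound over $O(\log n)$ such events to cost at most $n^{-\nu}$.

Set $b=\lceil1/d\rceil$ and $r_\ell=2^\ell b$. We have
$$d(b-1)\le1,\qquad \tfrac12\min(1,d)\le 1/b\le\min(1,d),\qquad \min(d^2,d)=\alpha sN. \tag{3}$$
If $sb\le n$, then also
$$1\le \frac n{sb}\le N\le e^\Lambda,\qquad 2sb\Lambda\ge sb\log\frac{en}{sb}\ge\log n. \tag{4}$$

The next three lemmas adapt known tools and are proved in the Appendix. The first combines the truncation to "light" coefficients [4, 11] with the intersection of confidence intervals [12, 2].

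**Lemma 1.** *Let $X_1,\dots,X_m$ be independent Bernoulli variables with unknown means $p_e\le\alpha$, and let $c\in\mathbb R^m$. There is a polynomial-time estimator $\hat\phi$ such that, for all integers $h\ge1$,*
$$\mathbb P\big(|\hat\phi-\langle c,p\rangle|>8\|c\|\sqrt{\alpha h}\big)\le4e^{-h}.$$

The second follows from the concentration results of [6, 9].

**Lemma 2.** *Let $I$ be a set of $r\le n$ consecutive lags. From $(A_k)_{k\in I}$ one can compute in polynomial time a symmetric $M\in[0,1]^{n\times n}$ such that, w.h.p.,*
$$\|M-\operatorname{avg}_{k\in I}P_k\|\le C_1\min(d,\sqrt{d/r}).$$

For a finite family $\mathcal W$ of subspaces of $\mathbb R^n$, define the seminorm $\|x\|_{\mathcal W}=\max_{W\in\mathcal W}\|\Pi_Wx\|$. Let $3\mathcal W$ be the family of sums of three members of $\mathcal W$, with repetitions allowed. The third lemma is a version of Audibert's star estimator [1], analysed as in [13].

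**Lemma 3.** *For every $Y\in\mathbb R^n$ there is a vector $w(Y)$, lying in a sum of two members of $\mathcal W$, such that for all $y\in\mathbb R^n$,*
$$\|y\|_{\mathcal W}^2\le\|\Pi_{\mathbb Rw(Y)}y\|^2+9\|y-Y\|_{3\mathcal W}^2 .$$

The leading constant is one, so the lemma can be iterated without exponential loss.

The growth condition enters only through the last lemma. It transports a vector backward in time while preserving its sum over each community.

**Lemma 4.** *Let $\theta\in\mathcal G_q$, and let $u\in\mathbb R^n$ have at most $m$ nonzero entries. There are vectors $f_0=u,f_1,\dots,f_{t-1}$, each with at most $m$ nonzero entries, such that $\Theta_k^\top f_k=\Theta_0^\top u$, $\|f_k\|\le\sqrt q\|u\|$, and $f_k-f_{k-1}$ has at most $2qs$ nonzero entries.*

*Proof.* On each node $i$ in the support of $u$, place a token of value $u_i$ and type $z_0(i)$. We maintain two rules: at lag $k$, a token of type $a$ sits on a node with $z_k$-label $a$, and no node holds more than $q$ tokens.

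From lag $k-1$ to lag $k$, the nodes that switch release at most $qs$ tokens. These can be placed again within the rules, since the number of tokens of type $a$ is at most $|z_0^{-1}(a)|\le q|z_k^{-1}(a)|$. At most $s+qs$ nodes are affected. Let $f_k(i)$ be the total value held by $i$ at lag $k$. The norm bound follows from the Cauchy–Schwarz inequality. ∎

### 6.2 Any number of communities: proof of Theorem 2

The estimator returns any parameter that passes a collection of tests, in the spirit of minimum distance estimation [19]. A window of length $r$ supports only $e^{O(sr\Lambda)}$ tests at accuracy $\sqrt{\alpha s\Lambda}$, which for short windows is too few to cover all directions in $\mathbb R^n$. We therefore move from the past to the present, carrying a shrinking family of subspaces in which errors remain visible.

If $\min(t-1,n/s)<b$, then $\varepsilon+1/t\ge1/b$. By (3), Lemma 2 with $I=\{0\}$ then proves the theorem. Otherwise, let $J$ be the largest integer with $r_J\le\min(t-1,n/s)$. By (4) and the maximality of $J$,
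$$J+1\le3\Lambda,\qquad n/r_J\le4n/t+2s. \tag{5}$$
Define the disjoint windows $I_0=[0,b)$ and $I_\ell=[r_{\ell-1},r_\ell)$ for $1\le\ell\le J$, so that $|I_\ell|\ge r_\ell/2$. Put
$$m_\ell=8qsr_\ell,\qquad \eta_\ell^2=\alpha\Big(qs\Lambda+\mathbf 1_{\ell=J}\frac n{r_J}\Big),\qquad \delta_\ell=(2C_1+8C_2+6)\sqrt q\,\eta_\ell,$$
where $C_2$ is chosen below.

We equip sequences $g=(g_k)_{k\in I_\ell}$ of vectors with the norm $\|g\|^2=\operatorname{avg}_k\|g_k\|^2$. A *step* is a sequence $g_k=e_i\mathbf 1_{k\ge j}$, where $i\in[n]$ and $j\in I_\ell$ is a multiple of $b$. Let $\mathcal F_\ell$ be the family of spans of at most $m_\ell$ steps. Let $\mathcal H_\ell$ be the family of sets of at most $m_\ell$ nodes.

There are at most $nr_\ell/b$ steps. A set of size $p$ has at most $(e\max(1,p/m))^m$ subsets of size at most $m$. So (4) gives
$$|\mathcal F_\ell|,\ |\mathcal H_\ell|\le e^{2m_\ell\Lambda}. \tag{6}$$

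#### 6.2.1 The estimator

Start with the candidate set $\mathcal C_{J+1}=\mathcal G_q$ and the family $\mathcal V_{J+1}=\{\mathbb R^n\}$. For $\ell=J,J-1,\dots,0$, perform the following three operations.

**Choice of tests.** Let $M_\ell$ be the matrix of Lemma 2 for the single lag $r_\ell$. For $H\in\mathcal H_\ell$, set $Z_H=\mathbb R^H+M_\ell\mathbb R^H$, and define
$$\mathcal T_\ell=\{Z_H+V:\ H\in\mathcal H_\ell,\ V\in3\mathcal V_{\ell+1}\}.$$
Let $\mathcal F_\ell^+=\mathcal F_\ell$ for $\ell<J$. Let $\mathcal F_J^+$ consist of $\mathcal F_J$ and the $n$-dimensional space of constant sequences.

For each $F\in\mathcal F_\ell^+$ and $T\in\mathcal T_\ell$, fix $\frac14$-nets of their unit spheres, of sizes at most $9^{\dim F}$ and $9^{\dim T}$. For each pair $(g,v)$ of net points, let $\hat\phi(g,v)$ be the estimator of $\operatorname{avg}_{k\in I_\ell}v^\top(\mathbb EA_k)g_k$ given by Lemma 1.

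**Selection.** Let $\mathcal C_\ell$ be the set of $\theta\in\mathcal C_{\ell+1}$ whose probability matrices satisfy
$$\|P_{r_\ell}-M_\ell\|\le C_1\sqrt{\alpha sN}\quad\text{and}\quad\big|\operatorname{avg}_{k\in I_\ell}v^\top P_kg_k-\hat\phi(g,v)\big|\le C_2\eta_\ell \tag{7}$$
for all these pairs. If $\mathcal C_\ell$ is empty, stop and output $0$. Otherwise fix one of its elements, with probability matrices $P_k^\circ$.

**Compression.** For $H\in\mathcal H_\ell$, let $\mathcal W_H=\{\Pi_{Z_H^\perp}V:V\in\mathcal V_{\ell+1}\}$, and write $\|\cdot\|_H=\|\cdot\|_{3\mathcal W_H}$. For $F\in\mathcal F_\ell$, consider the space
$$\{\operatorname{avg}_{k\in I_\ell}P^\circ_kg_k:\ g\in F\},$$
which has dimension at most $m_\ell$. In the seminorm $\|\cdot\|_H$, choose a $\delta_\ell$-net of its ball of radius $(1+\sqrt N)\delta_\ell$. By the volume bound, applied in the quotient by the kernel of the seminorm, $(3+2\sqrt N)^{m_\ell}\le e^{3m_\ell\Lambda}$ points suffice.

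Let $\mathcal V_\ell$ consist of the subspaces $Z_H+\mathbb Rw(Y)$, over all $H$, $F$ and net points $Y$, where $w(Y)$ is given by Lemma 3 for $\mathcal W_H$. By (6),
$$|\mathcal V_\ell|\le e^{7m_\ell\Lambda},\qquad \dim V\le2m_\ell+1\quad\text{for all }V\in\mathcal V_\ell. \tag{8}$$
These bounds depend neither on $C_2$ nor on the size of $\mathcal V_{\ell+1}$.

The output $\hat P$ is the lag-$0$ probability matrix of any element of $\mathcal C_0$. All choices above are made by fixed deterministic rules.

#### 6.2.2 The true parameter is kept

The first condition in (7) holds w.h.p. by Lemma 2 and (3). For the second, condition on the snapshots with lag at least $r_\ell$. This fixes the tests of level $\ell$ and leaves the law of $(A_k)_{k\in I_\ell}$ unchanged. By (6) and (8), there are at most $\exp(C(m_\ell\Lambda+n\mathbf 1_{\ell=J}))$ pairs $(g,v)$.

In each functional, the coefficient of the edge $\{i,j\}$ at lag $k$ is $(v_ig_{k,j}+v_jg_{k,i})/|I_\ell|$. The squares of these coefficients sum to at most $2/|I_\ell|\le4/r_\ell$. Since $m_\ell\Lambda\ge\log n$ by (4), Lemma 1 and a union bound show that, w.h.p., all estimation errors are
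$$\lesssim\sqrt{\alpha(m_\ell\Lambda+n\mathbf 1_{\ell=J})/r_\ell}\lesssim\eta_\ell .$$
Replacing $\mathbb EA_k$ by $P_k$ changes only the diagonal, which costs at most $\alpha\le\eta_\ell$. So for $C_2$ large enough in terms of $\nu$, the true parameter lies in $\mathcal C_0$ with probability at least $1-n^{-\nu}$.

#### 6.2.3 Any two survivors are close

The rest of the proof is deterministic. By (7) and the usual net argument for bilinear forms, any two elements of $\mathcal C_\ell$, with matrices $P_k$ and $P_k'$, satisfy
$$\big|\operatorname{avg}_{k\in I_\ell}v^\top(P_k-P_k')g_k\big|\le4C_2\eta_\ell\|v\|\|g\|\qquad(v\in T\in\mathcal T_\ell,\ g\in F\in\mathcal F_\ell^+). \tag{9}$$

Fix $\theta,\theta'\in\mathcal C_0$ and let $E=P_0-P_0'$. For $\ell\le J$, let $H_\ell$ be the set of nodes whose label, under $\theta$ or under $\theta'$, is not constant on the lags $[0,r_\ell)$. These sets increase with $\ell$, and $|H_\ell|\le2s(r_\ell-1)$. Put $H_{J+1}=[n]$ and $G_\ell=H_{\ell+1}\setminus H_\ell$. Let $D_\ell$ be the coordinate projector onto the complement of $H_\ell$, and define the block triangular matrix
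$$U=\sum_{\ell=0}^JD_\ell E\,\Pi_{\mathbb R^{G_\ell}}.$$
The matrix $D_0ED_0$ equals $U+U^\top$ minus the block diagonal part of $U$. Moreover, (3) gives $\|E-D_0ED_0\|\le2\alpha\sqrt{n|H_0|}\le3\sqrt{\alpha s}$. Hence
$$\|E\|\le3\|U\|+3\sqrt{\alpha s}. \tag{10}$$

Fix a unit vector $u$, let $u_\ell=\Pi_{\mathbb R^{G_\ell}}u$, and set
$$x_\ell=\sum_{j<\ell}D_jEu_j,\qquad a_\ell=\|x_\ell\|_{\mathcal V_\ell}.$$
Then $a_0=0$ and $a_{J+1}=\|Uu\|$. We claim that for $0\le\ell\le J$,
$$\|x_{\ell+1}-x_\ell\|_{\mathcal V_{\ell+1}}\le\delta_\ell\|u_\ell\|, \tag{11}$$
$$\|x_\ell\|_{\mathcal V_{\ell+1}}^2\le a_\ell^2+36\delta_\ell^2. \tag{12}$$

*Proof of (11).* Let $v$ be a unit vector in some $V\in\mathcal V_{\ell+1}$. Both $D_\ell v$ and $u_\ell$ vanish on $H_\ell$, so
$$v^\top D_\ell Eu_\ell=(D_\ell v)^\top(P_k-P_k')u_\ell\qquad\text{for all }k\in I_\ell .$$
The vector $D_\ell v$ lies in $Z_{H_\ell}+V\in\mathcal T_\ell$. The constant sequence equal to $u_\ell$ lies in a member of $\mathcal F_\ell^+$: this holds by definition if $\ell=J$, and because $|G_\ell|\le4sr_\ell$ if $\ell<J$. Now apply (9).

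*Proof of (12).* The vector $\bar u=\sum_{j<\ell}u_j$ is supported on $H_\ell$ and has norm at most one. Let $(f_k)$ and $(f'_k)$ be its transports under $\theta$ and $\theta'$, given by Lemma 4. Let $H$ be the union of the supports of $f_{r_\ell}$ and $f'_{r_\ell}$, together with all nodes whose label is not constant on $[0,r_\ell]$ under $\theta$ or under $\theta'$. Then $H\supset H_\ell$ and $|H|\le6sr_\ell$, so $H\in\mathcal H_\ell$.

For $i\notin H$ and $k\le r_\ell$,
$$(P_kf_k)_i=(B\Theta_k^\top f_k)_{z_k(i)}=(B\Theta_0^\top\bar u)_{z_0(i)}=(P_0\bar u)_i,$$
and similarly under $\theta'$. Also, $x_\ell$ and $E\bar u$ agree outside $H_\ell$. Therefore
$$x_\ell-(P_kf_k-P_k'f_k')\in\mathbb R^H\qquad\text{for all }k\le r_\ell. \tag{13}$$

The seminorm $\|\cdot\|_H$ is bounded by the Euclidean norm. It vanishes on $Z_H$, which contains $\mathbb R^H$, $M_\ell f_{r_\ell}$ and $M_\ell f'_{r_\ell}$. Taking $k=r_\ell$ in (13) and using (7), we obtain
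$$\|x_\ell\|_H\le\|(P_{r_\ell}-M_\ell)f_{r_\ell}\|+\|(P'_{r_\ell}-M_\ell)f'_{r_\ell}\|\le2C_1\sqrt{q\alpha sN}\le\sqrt N\delta_\ell. \tag{14}$$

Next we round the times, setting $g_k=f_{b\lfloor k/b\rfloor}$ and $g_k'=f'_{b\lfloor k/b\rfloor}$ for $k\in I_\ell$. Each of these two sequences has norm at most $\sqrt q$ and is a combination of at most $2sr_\ell+2qsr_\ell\le m_\ell/2$ steps. So both belong to a common $F\in\mathcal F_\ell$.

The vector $f_k-g_k$ has at most $2qs(b-1)$ nonzero entries and norm at most $2\sqrt q$. By (3),
$$\|P_k(f_k-g_k)\|\le\alpha\sqrt{2nqs(b-1)}\cdot2\sqrt q\le3\sqrt q\,\eta_\ell,$$
and the same holds under $\theta'$.

Let $Y_0=\operatorname{avg}_{k\in I_\ell}P_k^\circ(g_k-g_k')$. Every member of $3\mathcal W_H$ is contained in a member of $\mathcal T_\ell$. So (9) bounds both $\|\operatorname{avg}_k(P_k-P_k^\circ)g_k\|_H$ and $\|\operatorname{avg}_k(P'_k-P_k^\circ)g'_k\|_H$ by $4C_2\sqrt q\,\eta_\ell$. Averaging (13) over $I_\ell$ now gives
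$$\|x_\ell-Y_0\|_H\le(6+8C_2)\sqrt q\,\eta_\ell\le\delta_\ell .$$
Together with (14), this shows that $\|Y_0\|_H\le(1+\sqrt N)\delta_\ell$. Hence some point $Y$ of the net attached to $(H,F)$ satisfies $\|x_\ell-Y\|_H\le2\delta_\ell$.

For $V\in\mathcal V_{\ell+1}$, the space $Z_H+V$ is the orthogonal sum of $Z_H$ and a member of $\mathcal W_H$. By Lemma 3, and since $w(Y)\perp Z_H$,
$$\|\Pi_Vx_\ell\|^2\le\|\Pi_{Z_H}x_\ell\|^2+\|x_\ell\|^2_{\mathcal W_H}\le\|\Pi_{Z_H+\mathbb Rw(Y)}x_\ell\|^2+36\delta_\ell^2 .$$
As $Z_H+\mathbb Rw(Y)\in\mathcal V_\ell$, this proves (12).

*Conclusion.* By (11) and (12), $a_{\ell+1}\le(a_\ell^2+36\delta_\ell^2)^{1/2}+\delta_\ell\|u_\ell\|$. Induction gives
$$a_\ell\le6\Big(\sum_{j<\ell}\delta_j^2\Big)^{1/2}+\sum_{j<\ell}\delta_j\|u_j\|.$$
Since $\sum_j\|u_j\|^2\le1$, the Cauchy–Schwarz inequality and (5) yield
$$\|U\|^2\le49\sum_{\ell=0}^J\delta_\ell^2\lesssim q^2\alpha\Big(s\Lambda^2+\frac nt\Big).$$
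With (10), this proves Theorem 2. ∎

### 6.3 Few communities: proof of Theorem 3

Constants may now depend on $\kappa$. Let $n_0=n/(\kappa K)$ and $\Gamma=K+\Lambda$. If $sb>n_0/128$, then $\min(d^2,d)\le2d/b\lesssim\alpha sK$, and Lemma 2 with $I=\{0\}$ suffices.

Otherwise, let $J$ be the largest integer with $sr_J\le n_0/128$. Then $n/r_J\lesssim sK$, $2r_J\le t$ and $4K<n$. Let $S$ be the unknown set of nodes whose label is constant on the lags $[0,2r_J)$, so that $|S^c|\le n_0/64$.

#### 6.3.1 Learning a subspace from the past

Let $\bar P$ be the average of $P_k$ over $[r_J,2r_J)$, and let $M$ be its estimate from Lemma 2. W.h.p.,
$$\|M-\bar P\|\le\sigma:=C_1\sqrt{d/r_J},\qquad\text{where }\sigma^2\lesssim\alpha sK .$$
For $i\in S$, row $i$ of $\bar P$ equals $\bar\mu_{z_0(i)}$, where $\bar\mu_a=\operatorname{avg}_{r_J\le k<2r_J}\Theta_kBe_a$. We treat the other rows as outliers and use a filter in the style of [3].

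Start with weights $\omega_i=1$, and let $X=\operatorname{diag}(\sqrt\omega)M$. While the $4K$-th singular value of $X$ exceeds $2\sigma$, do the following. Let $U\in\mathbb R^{n\times4K}$ contain the leading left singular vectors of $X$, with rows $U_i$. Replace each $\omega_i$ by $\omega_i-\lambda\|U_i\|^2$, using the largest $\lambda$ that keeps all weights nonnegative, and update $X$. Rows of weight zero have $U_i=0$, so each round creates a new zero weight and there are at most $n$ rounds.

In each round, $U=XV\Sigma^{-1}$, where $V$ has orthonormal columns and $\|\Sigma^{-1}\|\le1/(2\sigma)$. The rows of $U$ indexed by $S$ therefore form a matrix of norm at most one that is within $1/2$ of a matrix of rank at most $K$. Hence $\sum_{i\in S}\|U_i\|^2\le K+3K/4$, which is less than half of $\|U\|_F^2=4K$. So $S$ loses no more weight than $S^c$, that is, at most $|S^c|$ in total. In particular, each community retains weight at least $n_0/2$ inside $S$.

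Let $\Pi$ be the projector onto the $4K$ leading right singular vectors of the final $X$. Then $\|\operatorname{diag}(\sqrt\omega)\bar P(\mathrm{Id}-\Pi)\|\le3\sigma$, so for all $a$,
$$\|(\mathrm{Id}-\Pi)\bar\mu_a\|^2\le18\sigma^2/n_0\lesssim\alpha K/r_J. \tag{15}$$

For $0\le\ell\le J$, define
$$\Delta(a,a')=\|\Theta_0B(e_a-e_{a'})\|,\qquad \mu_a^\ell=\Pi\operatorname{avg}_{k<r_\ell}\Theta_kBe_a,\qquad \tau_\ell^2=C_3\alpha\Gamma/r_\ell,$$
with $C_3\ge1$ chosen below. For $x=B(e_a-e_{a'})$ and $k<2r_J$,
$$\|(\Theta_k-\Theta_0)x\|^2\le4|S^c|\,\|x\|_\infty^2\le n_0\|x\|_\infty^2/16\le\Delta(a,a')^2/16 .$$
So the averages of $\Theta_kx$ over $[0,r_\ell)$ and over $[r_J,2r_J)$ are within $\Delta(a,a')/2$ of each other, and the second has norm at least $3\Delta(a,a')/4$. Combining this with (15),
$$\Delta(a,a')\le4\|\mu_a^\ell-\mu_{a'}^\ell\|+C\tau_\ell. \tag{16}$$

#### 6.3.2 Tracking each node

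Condition on $\Pi$, which is independent of the snapshots with lag below $r_J$. Split $\Pi\operatorname{avg}_{k<r_\ell}(\mathbb EA_k)e_i$ into the contributions of the edges $\{i,j\}$ with $j<i$ and with $j>i$.

Fix a $\frac12$-net of size $e^{O(K)}$ of the unit sphere in the range of $\Pi$. For each of the two parts, estimate its inner products with the net points by Lemma 1; the coefficient vectors have squared norm at most $1/r_\ell$. Then use a linear program to find the vector in the range of $\Pi$ that minimizes the largest discrepancy with these estimates. Its Euclidean error $\xi$ is at most four times the largest scalar error, so
$$\mathbb E\exp\big(r_\ell\xi^2/(C\alpha)\big)\le e^{CK}.$$
Let $y_i^\ell$ be the sum of the two fitted vectors.

For each part, the errors are independent over $i$. By (4), there are at most $e^{2sr_\ell\Lambda}$ sets of $sr_\ell$ nodes. The missing diagonal entries contribute a total squared error of at most $\alpha^2\sum_i\|\Pi e_i\|^2=4K\alpha^2$. Chernoff's bound and a union bound therefore show that, for $C_3$ large enough, w.h.p.
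$$\sum_{i\in H}\big\|y_i^\ell-\Pi\operatorname{avg}_{k<r_\ell}P_ke_i\big\|^2\le sr_\ell\tau_\ell^2\qquad\text{for all }\ell\le J\text{ and }|H|\le sr_\ell. \tag{17}$$

Call a node $i$ *$\ell$-good* if $\|y_i^j-\mu^j_{z_0(i)}\|\le\tau_j$ for all $j\le\ell$. At most $sr_\ell$ nodes switch within $[0,r_\ell)$. By (17), at most $sr_j$ nodes have an estimation error above $\tau_j$ at scale $j$. Hence at most $3sr_\ell$ nodes fail to be $\ell$-good.

We compare the trajectories $y_i=(y_i^\ell)_\ell$ and $\mu_a=(\mu_a^\ell)_\ell$ in the distance $\max_\ell\|y^\ell-y'^\ell\|/\tau_\ell$. Call a node *dense* if at least $n_0/2$ nodes lie within distance $2$ of it. Every $J$-good node is dense, and every dense node is within distance $2$ of a $J$-good one.

Greedily choose a maximal set of dense nodes at mutual distance greater than $6$, and call them *anchors*. Each anchor $p$ is within distance $3$ of some $\mu_{c(p)}$. Each $\mu_a$ is within distance $7$ of an anchor, since community $a$ contains a $J$-good node.

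We assign each node $i$ to an anchor $p(i)$ by a rule of Lepski type [12].

- If $i$ is within distance $2$ of an anchor, choose that anchor.
- Otherwise, choose the anchor $p$ for which $\|y_i^j-y_p^j\|\le8\tau_j$ holds on the longest initial run $j=0,1,\dots$.
- If all these runs are empty, choose the anchor that minimizes $\|y_i^0-y_p^0\|$.

By the first rule, every resulting cluster has at least $n_0/2$ nodes. Let $\Delta_i=\Delta(z_0(i),c(p(i)))$. If $i$ is $\ell$-good, then the run of some anchor reaches scale $\ell$, and hence so does the run of $p(i)$. Thus $\|\mu^\ell_{z_0(i)}-\mu^\ell_{c(p(i))}\|\le12\tau_\ell$, and (16) gives $\Delta_i\le C_4\tau_\ell$.

We now prove
$$\sum_i\Delta_i^2\lesssim\alpha sK\Gamma \tag{18}$$
by considering three types of nodes.

*Nodes that are not $0$-good.* There are at most $3sb$ of them. If $b\ge2$, then $bd\le2$ and $\Delta_i^2\le\alpha d$, so they contribute at most $6\alpha s$. If $b=1$, put $\xi_i=\|y_i^0-\mu^0_{z_0(i)}\|=\|y_i^0-\Pi P_0e_i\|$. The assignment rule ensures $\|y_i^0-y^0_{p(i)}\|\le\xi_i+8\tau_0$, so $\Delta_i\lesssim\xi_i+\tau_0$ by (16). By (17), the contribution is $\lesssim\alpha s\Gamma$.

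*Nodes with $\Delta_i\le2C_4\tau_J$.* These contribute $\lesssim n\tau_J^2\lesssim\alpha sK\Gamma$.

*The remaining nodes.* Each has $\Delta_i$ in a dyadic interval $[x,2x)$ with $C_4\tau_J<x\le C_4\tau_0$. Choose $\ell$ with $C_4\tau_\ell<x\le C_4\tau_{\ell-1}$. The nodes of this interval are not $\ell$-good, so they contribute at most $3sr_\ell\cdot4x^2\lesssim\alpha s\Gamma$. By Lemma 5 in the Appendix, at most $3K$ dyadic intervals contain a value of $\Delta$. This proves (18).

#### 6.3.3 Estimating the blocks

Let $\tilde P$ be obtained by averaging $P_0$ over the blocks defined by pairs of clusters. Row $i$ of $P_0$ is at distance $\Delta_i$ from a vector that depends only on the cluster of $i$, and the same holds for columns. Hence $\|\tilde P-P_0\|_F^2\le2\sum_i\Delta_i^2$.

Since $\bar P=P_0$ on $S\times S$, (15) gives
$$\|(M\Pi-P_0)_{S\times S}\|_F\le\|(M-\bar P)\Pi\|_F+\sqrt n\max_a\|(\mathrm{Id}-\Pi)\bar\mu_a\|\lesssim\sqrt K\sigma\lesssim\sqrt{\alpha sK^2}.$$

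On each block, define $\hat P$ as a median of the entries of $M\Pi$. At least three quarters of each block lies in $S\times S$. So at least a quarter of its entries both lie in $S\times S$ and are at least as far from $\tilde P$ as the median is. Therefore
$$\|\hat P-\tilde P\|_F^2\le4\|(M\Pi-\tilde P)_{S\times S}\|_F^2 .$$
With (18), this gives $\|\hat P-P_0\|_F^2\lesssim\alpha sK\Gamma$. Symmetrizing $\hat P$ and clipping its entries to $[0,\alpha]$ does not increase the Frobenius error, which dominates the spectral error. ∎

### 6.4 The minimax rate: proof of Theorem 1

**Upper bound.** If $\rho^*=d$, take $\hat P=0$. Otherwise $d\ge\varepsilon$, so $d\rho^*\ge n^{-2}$. Use Theorem 3 if $K\le\Lambda$ and Theorem 2 if $K>\Lambda$, with $\nu=4$. The loss never exceeds $n^2$, so the failure event contributes at most $n^{-2}$.

**A family of balanced models.** Let $K'=\lfloor K/2\rfloor$. Start from communities of sizes $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. For each $p\le K'$, declare $\lfloor n/(2K)\rfloor$ nodes of community $2p-1$ *mobile*; they may move to community $2p$. There are between $n/12$ and $n/4$ mobile nodes. Whichever of them move, all sizes stay in $[n/(4K),2n/K]$.

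Take $B_{aa'}=\alpha/4+x_a+x_{a'}$, where $x_a\in[0,\alpha/8]$ and $x_a=0$ for odd $a$. All probabilities lie in $[\alpha/4,\alpha/2]$, and in this range
$$\mathrm{KL}\big(\mathrm{Ber}(p),\mathrm{Ber}(p')\big)\le8(p-p')^2/\alpha. \tag{19}$$
Let $R$ be the set of non-mobile nodes and $v=\mathbf 1_R/\sqrt{|R|}$. For a mobile node $i$,
$$(P_kv)_i=c_0+\sqrt{|R|}\,x_{z_k(i)}, \tag{20}$$
where $c_0$ does not depend on the moves.

**A prior with several time scales.** Choose integers $1\le h\le K'$ and $g\ge4$, even integers $T_1,\dots,T_h$ with $T_{j+1}=2T_j$, and integers $m_j$ such that
$$m_j\le sT_j/2,\qquad gm_j\le n/(24h). \tag{21}$$
Allot $\lfloor K'/h\rfloor$ pairs of communities $(2p-1,2p)$ to each scale $j\le h$. For these pairs set $x_{2p}=\zeta_j$, where
$$\zeta_j^2=\min\Big(\frac{\alpha^2}{64},\ \frac{\alpha\log g}{32\,nT_j}\Big),$$
and set all remaining $x_a$ to zero.

Scale $j$ has at least $n/(24h)$ mobile nodes, among which we form $m_j$ disjoint groups of size $g$. Give each group a fixed integer duration in $(T_j/2,T_j]$, using each value at most $s$ times. Independently in each group, select one node uniformly. This node is in its even community at the lags smaller than the duration, and in its odd community at the other lags. No other node moves. Every resulting parameter belongs to $\mathcal B_{K,4}$.

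Consider one group of scale $j$, and condition on the selections in all other groups. Compared with selecting no node in this group, any selection changes at most $nT_j$ Bernoulli means, each by $\zeta_j$. By (19), the mutual information between the selection and the data is at most $8nT_j\zeta_j^2/\alpha\le\frac14\log g$. By Fano's inequality, any guess of the selected node is wrong with probability at least $1-\frac14-\frac{\log2}{\log g}\ge\frac14$.

By (20), two different selections give restrictions of $P_0v$ to the group at distance $\zeta_j\sqrt{2|R|}\ge\zeta_j\sqrt n$. Considering the guess nearest to $\hat Pv$, we see that the expected squared error of $\hat Pv$ on the group is at least $n\zeta_j^2/16$. Summing over the groups,
$$\sup_\theta\mathbb E\|\hat P-P_0\|^2\ge\frac n{16}\sum_{j=1}^hm_j\zeta_j^2. \tag{22}$$

**Choice of parameters.** Suppose first that $N\ge N_0$, a large universal constant. Take
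$$h=\min(K',\lfloor\Lambda/4\rfloor),\qquad g=\lceil\sqrt N\rceil,\qquad T_j=2^j\lceil\Lambda/d\rceil,\qquad m_j=sT_j/2 .$$
Then $m_j\le2^h\Lambda n/N$ and $2^h\le(e+N)^{1/4}$, so (21) holds for $N_0$ large enough. Since $nT_j\ge2\Lambda/\alpha$ and $\log g\le\Lambda$, the minimum defining $\zeta_j^2$ equals its second term. The right side of (22) is thus $\gtrsim h\,\alpha s\log g\gtrsim d\varepsilon\Lambda\min(K,\Lambda)$.

If $N<N_0$, take $h=1$, $g=4$, $T_1=2\lceil n/s\rceil$ and $m_1=\lfloor n/96\rfloor$. Then (21) holds, and the right side of (22) is $\gtrsim\min(d^2,d\varepsilon)$. As $\Lambda$ is bounded in this case, this is $\gtrsim d\rho^*$. ∎

## 7 Conclusion and outlooks

For balanced communities, the past of a DSBM reduces the squared spectral error by a factor $\varepsilon\Lambda\min(K,\Lambda)$, whereas linear smoothing gains only $\min(1,\sqrt{d\varepsilon})$. In particular, slow evolution helps even in dense graphs, and communities beyond the first $\Lambda$ carry no statistical cost.

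Several questions remain. We do not know whether the minimax rate can be reached in polynomial time when $K\gg\Lambda$. Our estimators need $\alpha$ and $s$, and we have not studied adaptation to them. Finally, we have not optimized the dependence on $q$ in Theorem 2, which governs the transition between the rate of Theorem 1 and that of [6].

## Appendix A. Additional proofs

### A.1 Proof of Lemma 1

We may assume $\|c\|=1$. For $1\le h<m$, let $\phi_h=\sum_ec_eX_e\mathbf 1\{|c_e|\le\sqrt{\alpha/h}\}$. Its bias is at most $\alpha\sum_ec_e^2/\sqrt{\alpha/h}=\sqrt{\alpha h}$. By Bernstein's inequality, it is within $(\sqrt2+\frac23)\sqrt{\alpha h}$ of its mean with probability at least $1-2e^{-h}$. With that probability, the interval $R_h=[\phi_h-4\sqrt{\alpha h},\phi_h+4\sqrt{\alpha h}]$ contains $\langle c,p\rangle$. The interval $R_m=[-\sqrt{\alpha m},\sqrt{\alpha m}]$ always contains it.

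Take the smallest $h_0$ for which $R_{h_0}\cap\dots\cap R_m$ is nonempty, and let $\hat\phi$ be the midpoint of this intersection. For $h<m$, all of $R_h,\dots,R_m$ contain $\langle c,p\rangle$ with probability at least $1-4e^{-h}$. On this event $h_0\le h$, so $\hat\phi\in R_h$ and the error is at most $8\sqrt{\alpha h}$. For $h\ge m$, the bound holds surely, since $\hat\phi\in R_m$. ∎

### A.2 Proof of Lemma 2

Put $D=rd$. If $D\le1$, take $M=0$. Otherwise the required bound is $C_1\sqrt{d/r}$. Since $\sqrt{d/r}\ge\alpha$, diagonals can be ignored.

If $D\ge\log n$, take $M=\operatorname{avg}_{k\in I}A_k$. The concentration theorem of [6, Section 6.2], with uniform weights, states that in this case $\|M-\mathbb EM\|\le C_\nu\sqrt{d/r}$ with probability at least $1-n^{-\nu}$, for any $\nu>0$.

Suppose now that $1<D<\log n$. Let $\tilde A$ be the entrywise maximum of the $A_k$, $k\in I$. Its edges are independent, with probabilities at most $D/n$, and
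$$\Big\|\mathbb E\tilde A-\sum_{k\in I}\mathbb EA_k\Big\|\le n(r\alpha)^2\le\sqrt D .$$
Let $\tilde A'$ be obtained by deleting the edges that meet the $m=\lceil n/D\rceil$ nodes of highest degree. The number of edges meeting a fixed set of $m$ nodes has mean at most $2n$. By Chernoff's inequality and a union bound over at most $2^n$ sets, it is w.h.p. at most $Cn$ for all such sets. So the degrees of $\tilde A'$ are at most $2Cn/m\le2CD$.

We apply [9, Theorem 2.1], which states the following. Consider a graph with independent edges of probabilities at most $D/n$, and let $\nu\ge1$. With probability at least $1-n^{-\nu}$, every matrix obtained by reducing the weights of the edges incident to at most $10n/D$ nodes is within $C\nu^{3/2}(\sqrt D+\sqrt{D'})$ of the expected adjacency matrix in spectral norm, where $D'$ is its maximal degree. Thus $\|\tilde A'-\mathbb E\tilde A\|\lesssim\sqrt D$ w.h.p., and we take $M=\tilde A'/r$. ∎

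### A.3 Proof of Lemma 3

Let $g$ be a point of $\bigcup_{W\in\mathcal W}W$ nearest to $Y$. Let $w=w(Y)$ be a point of $\bigcup_{W\in\mathcal W}(W+\mathbb Rg)$ nearest to $Y$. Fix $y$ and $W\in\mathcal W$, and put $h=\Pi_Wy$ and $\beta=\|h-Y\|^2-\|w-Y\|^2$.

By the parallelogram identity and $\|g-Y\|\le\|h-Y\|$,
$$\|w-Y\|^2\le\|\tfrac12(g+h)-Y\|^2\le\|h-Y\|^2-\tfrac14\|g-h\|^2,$$
so $\|g-h\|^2\le4\beta$. Since $w$ is the projection of $Y$ onto a subspace containing $g$, we also have $\|g-w\|^2=\|g-Y\|^2-\|w-Y\|^2\le\beta$. Hence $\|w-h\|\le3\sqrt\beta$.

The vector $w-h$ lies in a member of $3\mathcal W$, so
$$\|w-y\|^2-\|h-y\|^2=-\beta+2\langle w-h,Y-y\rangle\le-\beta+6\sqrt\beta\,\|Y-y\|_{3\mathcal W}\le9\|Y-y\|_{3\mathcal W}^2 .$$
We conclude using $\|h-y\|^2=\|y\|^2-\|\Pi_Wy\|^2$ and $\|w-y\|^2\ge\|y\|^2-\|\Pi_{\mathbb Rw}y\|^2$. ∎

### A.4 Proof of Proposition 1

Let $r=\lceil1/\rho\rceil$ and $m=\min(sr,\lfloor n/12\rfloor)$. Since $\rho^2\le d\varepsilon$ and $\rho\le d$,
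$$d/r\gtrsim d\rho,\qquad nm\alpha^2\gtrsim\min(d^2\varepsilon r,d^2)\ge d\rho. \tag{23}$$

*Case 1.* Use the family of Section 6.4 with $x_a=\alpha/8$ for all even $a$. Let $m$ mobile nodes be in their even community at lag $0$ and in their odd community at all lags $k\ge r$. This is possible because $m\le sr$.

If $\sum_{k<r}\beta_k\ge\frac12$, then $\sum_k\beta_k^2\ge1/(4r)$. The risk is at least the total variance of one row of $\hat P$, which is $\gtrsim d/r$.

Otherwise, (20) shows that $(\mathbb E\hat P-P_0)v$ has $m$ coordinates of absolute value at least $\alpha\sqrt{|R|}/16$. By Jensen's inequality, the risk is $\gtrsim nm\alpha^2$. In both situations we conclude by (23).

*Case 2.* Let $m$ fixed nodes each move once from community 1 to community 3, so that they are in community 3 at lag $0$ and in community 1 at all lags $k\ge r$. Give the other nodes time-constant i.i.d. uniform labels in $\{1,2\}$. Let all entries of $B$ equal $\alpha/4$, except for
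$$B_{23}=B_{32}=\alpha/4+\zeta,\qquad \zeta^2=\tfrac1{16}\min\big(\alpha^2,\ \alpha/(mr)\big).$$

Flipping one random label changes at most $mr$ Bernoulli means. By (19), the divergence between the two laws is at most $\frac12$. By Pinsker's inequality, any guess of that label is wrong with probability at least $\frac14$.

Let $v'$ be the normalized indicator of the $m$ fixed nodes. The flip changes the corresponding coordinate of $P_0v'$ by $\zeta\sqrt m$. Summing over the $n-m$ coordinates, the risk is $\gtrsim nm\zeta^2\gtrsim\min(nm\alpha^2,d/r)$, and we conclude by (23). ∎

### A.5 Technical lemma

**Lemma 5.** *The values of a pseudometric on $K$ points meet at most $3K$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.*

*Proof.* Let $\pi(x)$ be the largest number of points at mutual distance at least $x$. This function is non-increasing, with values in $[K]$. Suppose that two points are at a distance in $[x,2x)$, and let $Z$ be a largest $4x$-separated set.

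The two points cannot both be at distance less than $x/2$ from $Z$. If they were near the same element, their distance would be less than $x$. If they were near different elements, these elements would be less than $3x$ apart. So one of the two points can be added to $Z$, which shows that $\pi(x/2)>\pi(4x)$.

For $x=2^j$ with $j$ in a fixed class modulo $3$, this can happen at most $K-1$ times. ∎
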